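# Uniform Ratio Optimality in Forecasting with Dynamic Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies empirical Bayes forecasts for a large panel of short Gaussian autoregressions with correlated random intercepts. Liu, Moon, and Schorfheide proved ratio optimality at a fixed value of the common parameters, assuming that these can be estimated at the root-$N$ rate. Such estimators do not exist uniformly near the unit root. We construct a predictor that does not need them. It is ratio optimal uniformly in the common parameters, the random effects distribution, and the rule that selects the units to be evaluated. With at least three periods and smoothness $\beta$, the regret in any selected group is at most of order $1+V^{1/(2\beta+1)}$, where $V$ is the group's total posterior variance. With two periods, the term $\min(N^{-1/4}V,N^{1/2})$ must be added. Under light tails these rates hold, and are minimax optimal, up to logarithmic factors. We also give necessary and sufficient conditions for uniform ratio optimality.

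JEL CLASSIFICATION: C11, C14, C23, C53

KEY WORDS: Empirical Bayes, Forecasting, Minimax Regret, Panel Data, Ratio Optimality, Weak Identification

## 1 Introduction

The aim of this paper is to determine how well many short time series can be forecast when even their common parameters may be poorly identified. The setting is the basic dynamic panel model
$$
Y_{it}=\lambda_i+\rho Y_{it-1}+U_{it},\qquad U_{it}\sim iid\,N(0,\sigma^2). \tag{1}
$$
Units $i=1,\dots,N$ are observed in periods $0,\dots,T$, with $T$ fixed, and the target is $Y_{iT+1}$. The intercept $\lambda_i$ may be correlated with $Y_{i0}$.

The benchmark is an oracle that knows $\theta=(\rho,\sigma^2)$ and the distribution $\pi$ of $(\lambda_i,Y_{i0})$. Liu, Moon, and Schorfheide (2017, Theorem 5.5), henceforth LMS, show that a kernel implementation of Tweedie's formula is *ratio optimal*. This means that its regret is $o(V+N^{\epsilon_0})$ for each $\epsilon_0>0$, where $V$ is the part of the oracle risk due to uncertainty about the intercepts. The published version (2020) makes the convergence uniform in $\pi$. The theorem is pointwise in $\theta$, assumes essentially root-$N$ estimators of $\theta$, and states no rate for the ratio.

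This paper makes three contributions. First, we remove the assumption on estimators and obtain uniformity in $\theta$, including unit and explosive roots. With $T\ge3$, the oracle forecast depends on $\theta$ only through two quantities that can be read off the Hessian of the log density of the data. The forecast can therefore be estimated accurately where $\rho$ cannot.

Second, we prove a finite-sample bound that expresses the regret in any group of units through that group's own oracle risk. One predictor satisfies the bound for all data-dependent groups and adapts to the smoothness of $\pi$. Under light tails, a power of $\ln N$ replaces $N^{\epsilon_0}$.

Third, we prove corresponding lower bounds. They show that two periods are strictly harder than three, and they determine exactly when uniform ratio optimality is attainable in our classes.

The paper is connected to several literatures. Ratio optimality for normal means was established by Brown and Greenshtein (2009) and Jiang and Zhang (2009). For compactly supported priors, Chen and Wu (2026) find the exact order of the regret, matching a lower bound of Polyanskiy and Wu (2021). These results involve no initial condition or unknown $\theta$, and in that special case their logarithmic factors are much smaller than ours. Ignatiadis and Wager (2019) derive minimax rates when covariates shift the mean of a Gaussian prior. The $N^{1/4}$ rate for estimators of $\rho$ at the unit root is known (Madsen, 2009; Kruiniger, 2013), and Bun, Carree, and Juodis (2017) study related boundary problems of the likelihood.

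Apart from LMS, the closest papers are the following. Botosaru and Liu (2025) extend ratio optimality to event studies, using a root-$N$ first step. Ho (2026) obtains polylogarithmic total regret with unknown unit-specific variances and discusses panel forecasting. Song, Lee, and Ng (2026) prove regret consistency with heterogeneous slopes and dynamics. Their models are richer than (1). To our knowledge, neither uniformity under weak identification nor the optimal dependence of regret on oracle risk was known for (1).

Section 2 sets up the model and Section 3 the optimality criterion. Section 4 constructs the predictor, Section 5 states the main results, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Dynamic Panel Model

### 2.1 The Likelihood

The pairs $(\lambda_i,Y_{i0})$ are iid with law $\pi$ and are independent of the shocks. For a fixed $R\ge2$, the parameter space is
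$$\Theta=[-R,R]\times[1/R,R].$$
Write $X_i=(Y_{i1},\dots,Y_{iT})'$ and $\mathcal Y_i=(X_i,Y_{i0})$. Let $e_t$ be the unit vectors of $\mathbb R^T$ and $\iota$ their sum. Let $A$ be the $T\times T$ matrix with ones on the diagonal, $-\rho$ just below it, and zeros elsewhere. Given $(Y_{i0},\lambda_i)=(y,\lambda)$, the density of $X_i$ is
$$
(2\pi\sigma^2)^{-T/2}\exp\{-|Ax-\rho ye_1-\lambda\iota|^2/(2\sigma^2)\}. \tag{2}
$$
Define
$$
\Omega(\theta)=\frac{A'A}{\sigma^2},\qquad u=\frac{A'\iota}{\sigma^2},\qquad
\kappa(\theta)=(\kappa_0,\kappa_1)=\Big(\frac{1+\rho^2}{\sigma^2},\frac{\rho}{\sigma^2}\Big).
$$
The matrix $\Omega$ is tridiagonal. Its off-diagonal entries are $-\kappa_1$ and its first $T-1$ diagonal entries are $\kappa_0$. The first $T-1$ entries of $u$ are equal.

### 2.2 Weak Identification

For $|\rho|\le1$ and $0\le r\le1/2$, let $P_{\rho,r}$ be the model with
$$
\sigma^2=1-r,\qquad Y_{i0}\sim N(0,1),\qquad \lambda_i=(1-\rho)Y_{i0}+\eta_i, \tag{3}
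$$
where $\eta_i\sim N(0,r)$ is independent of $Y_{i0}$. The following is a lower-bound version of the known unit-root phenomenon.

**Proposition 2.1.** *Fix $T$ and put $r=N^{-1/4}$. There is $c>0$ such that, for large $N$, every estimator of $\rho$ has mean squared error at least $cN^{-1/2}$ under $P_{1,0}$ or under $P_{1-r,r}$.*

Under $P_{1-r,r}$ we have $Y_{i0}|\lambda_i\sim N(\lambda_i/(1+r),1/(1+r))$. This is almost exactly the example that LMS give for their regularity conditions. Smoothness of $\pi$ therefore cannot make their assumption on estimators hold uniformly.

## 3 Decision-Theoretic Framework

### 3.1 Compound Risk and Regret

The oracle forecast and the posterior variance are
$$m_i=\mathbb E[\lambda_i|\mathcal Y_i]+\rho Y_{iT},\qquad v_i=\mathbb V[\lambda_i|\mathcal Y_i].$$
A *selection rule* is a measurable function $D=(D_1,\dots,D_N)\in\{0,1\}^N$ of the whole sample. The compound risk of a predictor is $\mathbb E\sum_iD_i(\widehat Y_{iT+1}-Y_{iT+1})^2$. Conditioning on the sample shows that it equals $\sigma^2\mathbb E\sum_iD_i+V_D+\mathcal R_D$, where
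$$
V_D=\mathbb E\sum_{i=1}^ND_iv_i,\qquad
\mathcal R_D=\mathbb E\sum_{i=1}^ND_i(\widehat Y_{iT+1}-m_i)^2 .
$$
The term $\mathcal R_D$ is the regret.

### 3.2 Uniform Ratio Optimality

**Definition 3.1.** A predictor is *uniformly ratio optimal* over classes $\Pi_N$, with slack $a_N$, if
$$
\sup_{\theta\in\Theta}\ \sup_{\pi\in\Pi_N}\ \sup_D\ \frac{\mathcal R_D}{V_D+a_N}\longrightarrow0 .
$$

Definition 3.2 of LMS is this requirement without the suprema and with $a_N=N^{\epsilon_0}$.

## 4 Implementation of the Forecast

Let $T\ge2$. The predictor depends on $R$, a scale bound $M\ge\ln N$, and an integer $d\ge2$.

### 4.1 A Tweedie Formula That Is Stable in $\theta$

Fix $\mathcal Y_i=(x,y)$ and drop the index $i$. Put $x_0=y$ and $\Delta_t=x_t-x_{t-1}$. Let $p(x|y)$ be the density of $X$ given $Y_0$, and define
$$s=\nabla_x\ln p(x|y),\qquad J=-\nabla_x^2\ln p(x|y).$$
For trial values $\tilde\theta\in\Theta$ and $\tilde s\in\mathbb R^T$, write $\tilde\kappa=\kappa(\tilde\theta)$ and set
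$$
F(\tilde\theta,\tilde s)=
\begin{cases}
x_T+\tilde\rho\Delta_T+\tilde\sigma^2\tilde s_T, & |\tilde\rho|\le 1/(2R),\\[2pt]
x_T-\Delta_{T-1}+(\tilde\kappa_0\Delta_T+\tilde s_T-\tilde s_{T-1})/\tilde\kappa_1, & |\tilde\rho|>1/(2R).
\end{cases}
$$

**Theorem 4.1.** *We have $J=\Omega(\theta)-v\,uu'$. Moreover, with $C$ depending only on $R$,*
$$
|F(\tilde\theta,\tilde s)-m|\le C\big\{(|x|+|y|+|s|+|m|)\,|\tilde\kappa-\kappa|+|\tilde s-s|\big\}. \tag{4}
$$

The identity for $J$ is the familiar second-order Tweedie formula (see Efron, 2011). The point of (4) is that it involves the error in $\kappa$ and not the error in $\theta$. The map $\kappa$ does not distinguish $(\rho,\sigma^2)$ from $(1/\rho,\sigma^2/\rho^2)$, and its Jacobian is singular at $\rho=1$.

To recover $\kappa$, let $\ell=e_2-e_1$ if $T\ge3$ and $\ell=e_1$ if $T=2$. Then $\Omega\ell$ equals $(-\kappa_0-\kappa_1,\kappa_0+\kappa_1,-\kappa_1,0,\dots,0)'$ or $(\kappa_0,-\kappa_1)'$, respectively. In both cases
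$$
|\tilde\kappa-\kappa|\le C\,|(\Omega(\tilde\theta)-\Omega(\theta))\ell| . \tag{5}
$$
For $T\ge3$ we have $u'\ell=0$, so $J\ell=\Omega\ell$ for every $\pi$. For $T=2$ the two vectors differ by $O(v)$.

### 4.2 Nonparametric Estimation of the Score and Hessian

We combine Legendre kernels (Tsybakov, 2009, Chapter 1) with a local polynomial fit in the initial condition (Fan and Gijbels, 1996). Let $p_l$ be the orthonormal Legendre polynomials on $[-1,1]$. For a multi-index $a$ of total order $|a|\le2$, put
$$
k_j(w)=\sum_{l=0}^{\lceil\ln N\rceil}p_l^{(j)}(0)p_l(w),\qquad
K_a(z)=M^{|a|}\prod_{t=1}^Tk_{a_t}(Mz_t).
$$

To forecast unit $i$, set $(x,y)=\mathcal Y_i$. Let $\varsigma=-1$ if $y\ge0$ and $\varsigma=1$ otherwise. For each bandwidth $b$ in $\mathcal B=\{2^{-j}:j=0,\dots,\lfloor\log_2N\rfloor\}$, define the window
$$
W_b=\{(x+z,y_\tau):|z|_\infty\le1/M,\ 0\le\tau\le1\},\qquad y_\tau=y+\varsigma b\tau/M .
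$$
The sums below run over the units $j\ne i$ with $\mathcal Y_j\in W_b$, and $\hat n_b$ is the number of these units. With $\tau_j=M|Y_{j0}-y|/b$ and $\psi(\tau)=(1,\tau,\dots,\tau^d)'$, let
$$
\hat g_a=\psi(0)'\Big[\sum_jK_0(X_j-x)\psi(\tau_j)\psi(\tau_j)'\Big]^{-1}\sum_jK_a(X_j-x)\psi(\tau_j). \tag{6}
$$
Set $\hat g_a=0$ if the matrix is singular. The estimates of $s$ and $J$ are
$$\hat s_b=(\hat g_{e_t})_t,\qquad \hat J_b=\hat s_b\hat s_b'-(\hat g_{e_t+e_l})_{t,l}.$$

### 4.3 Local Estimation of $\theta$

Choose a measurable minimizer
$$
\hat\theta_b\in\operatorname*{argmin}_{\tilde\theta\in\widehat\Theta}|(\hat J_b-\Omega(\tilde\theta))\ell| ,
$$
and let $\hat m_b$ be $F(\hat\theta_b,\hat s_b)$ truncated to $[-M^2,M^2]$. For $T\ge3$ we take $\widehat\Theta=\Theta$.

For $T=2$ we use a slowly converging pilot estimator. Put $Z_j=X_j-Y_{j0}\iota$, $\hat S=N^{-1}\sum_{j=1}^NZ_jZ_j'$, and
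$$
\hat H=\sqrt{(\hat S_{11}^2-\det\hat S)_+},\qquad
\check\theta=\Big(\frac{\hat S_{12}-\hat H}{\hat S_{11}},\ \hat S_{11}-\hat H\Big),\qquad
\epsilon_N=M^2N^{-1/4}.
$$
We take $\widehat\Theta=\{\tilde\theta\in\Theta:|\tilde\theta-\check\theta|\le\epsilon_N\}$, or $\Theta$ if that set is empty.

### 4.4 Bandwidth Selection

Each unit receives its own bandwidth, chosen by a variant of the method of Lepski (1990) and Goldenshluger and Lepski (2011). Let
$$
w_b=\frac{M^{2T+11}}{\sqrt{1+\hat n_b}},\qquad
Q(b)=w_b+\max_{\tilde b\in\mathcal B,\ \tilde b\le b}\big(|\hat m_b-\hat m_{\tilde b}|-w_{\tilde b}\big)_+ .
$$
With $\hat b$ the smallest minimizer of $Q$ over $\mathcal B$, the predictor is
$$
\widehat Y_{iT+1}=\hat m_{\hat b}. \tag{7}
$$

## 5 Uniform Ratio Optimality in the Dynamic Panel Model

For $M\ge\ln N$, $\beta>0$ and $0\le\omega\le1/4$, let $\Pi_N(M,\beta,\omega)$ be the class of distributions that satisfy the following assumption.

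**Assumption 5.1 (Correlated random effects).** There are $\alpha\in[-R,R]$ and $C_\zeta,C_y\in[1,M]$ such that $\zeta=\lambda-\alpha Y_0$ has these properties.

(i) $\mathbb P(|\zeta|>C_\zeta)+\mathbb P(|Y_0|>C_y)\le M/N^2$ and $\mathbb E[\zeta^4+Y_0^4]\le M^4$.

(ii) For almost every $\zeta$ with $|\zeta|\le C_\zeta$, the variable $Y_0$ has a conditional density $\pi(y|\zeta)$. There are measurable coefficients $c_j=c_j(y,\zeta)\in[-1,1]$ such that
$$
\Big|\pi(y+\tau/M|\zeta)-\pi(y|\zeta)\Big(1+\sum_{1\le j<\beta}c_j\tau^j\Big)\Big|\le(\omega+|\tau|^\beta)\,\pi(y|\zeta)+\frac1N
$$
whenever $|\tau|\le1$ and both $y$ and $y+\tau/M$ lie in $[-C_y,C_y]$.

Part (i) allows exponential tails when $M$ is a large multiple of $\ln N$. Part (ii) asks for relative smoothness of order $\beta$ at scale $1/M$, up to a rough component of relative size $\omega$. The law of $\zeta$ may be discrete or degenerate. The unknown slope $\alpha$ admits intercepts that are exactly linear in $Y_0$. The smoothness condition of LMS excludes this case, although several of their empirical estimates are essentially of this form.

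The next proposition shows that the classes cover the setting of LMS. Its hypotheses follow from their Assumptions 5.1–5.3 as these are used in their proof, namely with the tail bound applied at $C_N'$ and the convolution condition applied on $|y|\le C_N'$. Let $\phi$ be the standard normal density and $\phi_B(y)=\phi(y/B)/B$.

**Proposition 5.2.** *Let $C_N,C_N'\ge1$. Suppose that $|\lambda|\le C_N$, that $\mathbb P(|Y_0|>C_N')\le N^{-2+o(1)}$, and that $C_N$, $C_N'$, $1/B_N$ and $\mathbb EY_0^4$ are at most $N^{o(1)}$. Suppose also that $(\phi_{B_N}*\pi(\cdot|\lambda))(y)=(1+o(1))\pi(y|\lambda)$ uniformly in $\lambda$ and $|y|\le C_N'$. Then, for large $N$, $\pi\in\Pi_N(M_N,1,\omega_N)$ with $M_N=N^{o(1)}$ and $\omega_N\to0$.*

Write $\mathbb I_2$ for the indicator of $T=2$. The main result is the following.

**Theorem 5.3.** *Let $T\ge2$, $0<\beta\le d$ and $L=M^{6T+24}$. There are constants $C$ and $N_0$, depending only on $(T,R,d,\beta)$, such that for $N\ge N_0$ the predictor (7) satisfies*
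$$
\mathcal R_D\le C\Big\{\omega^2V_D+L+L^{\frac{2\beta}{2\beta+1}}V_D^{\frac1{2\beta+1}}+\mathbb I_2\,M^6\min\big(N^{-1/4}V_D,\,N^{1/2}\big)\Big\} \tag{8}
$$
*for every $\theta\in\Theta$, every $\pi\in\Pi_N(M,\beta,\omega)$ and every selection rule $D$.*

The predictor does not use $\beta$, $\omega$, $\alpha$ or $D$. Suppose that $T\ge3$, $\omega=0$ and $M$ is a power of $\ln N$. Up to logarithms, $\mathcal R_D/V_D$ is then at most $V_D^{-2\beta/(2\beta+1)}$ for $V_D\ge1$. This is the usual nonparametric rate, with the group's oracle risk in place of the sample size. The reason is that the smoothing bias for a unit is proportional to its posterior standard deviation.

The dependence on $V_D$, $\omega$ and $N$ cannot be improved.

**Theorem 5.4.** *Let $T\ge2$. There are $c>0$ and $N_0$, depending only on $(T,\beta)$, with the following property. Let $N\ge N_0$, $1\le\bar V\le N$ and $\underline L=\min(\bar V,\sqrt M)$. There is a nonrandom selection rule $D$ for which every predictor satisfies*
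$$
\mathcal R_D\ge c\Big\{\omega^2\bar V+\underline L^{\frac{2\beta}{2\beta+1}}\bar V^{\frac1{2\beta+1}}+\mathbb I_2\min\big(N^{-1/4}\bar V,\,N^{1/2}\big)\Big\} \tag{9}
$$
*at some $\theta\in\Theta$ and $\pi\in\Pi_N(M,\beta,\omega)$ with $V_D\le\bar V$.*

At every level $\bar V$ the two bounds agree up to a factor $CL$. The first two terms of (9) are present even if $\theta$ is known. The third is the cost of not knowing $\theta$ with two periods, and its proof uses a nonzero slope $\alpha$.

**Corollary 5.5.** *Fix $T\ge1$ and $\beta>0$. A predictor that is uniformly ratio optimal over $\Pi_N(M_N,\beta,\omega_N)$ with slack $N^{\epsilon_0}$, for every $\epsilon_0>0$, exists if and only if*
$$T\ge2,\qquad \omega_N\to0,\qquad M_N=N^{o(1)}.$$
*In that case (7), with $d\ge\beta$, is uniformly ratio optimal for every slack with $a_N/M_N^{6T+24}\to\infty$.*

By Proposition 5.2, the predictor (7) thus satisfies the conclusion of Theorem 5.5 of LMS uniformly in $\theta$ and $D$, without their Assumption 5.4 on estimators.

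## 6 Conclusion

In the basic Gaussian panel, ratio-optimal forecasting does not require precise estimation of the autoregressive coefficient. Two periods suffice for uniform ratio optimality. With three, the regret is within a factor $CL$ of the minimax regret for known $\theta$. The exponent in $L$ has not been optimized, and we make no claim about the performance of (7) in small samples. Sharp logarithmic factors and models with heterogeneous slopes remain open.

# Appendix: Derivations and Proofs

The positive constants $C$ and $c$ depend only on $(T,R,d,\beta)$ and may change from line to line. Throughout, $N$ exceeds a threshold that depends on the same quantities. Since $M\ge\ln N$, this also makes $M$ larger than any such constant.

## A.1 Proofs for Sections 2 and 4

We use the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6). For probability measures $P$ and $\tilde P$, it states that
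$$
\int d(P\wedge\tilde P)\ge\tfrac12\exp\{-\mathrm{KL}(P,\tilde P)\}. \tag{A.1}
$$

**Proof of Proposition 2.1.** Under $P_{\rho,r}$, the process $Z_t=Y_t-Y_0$ is independent of $Y_0$ and satisfies
$$
Z_t=\eta+\rho Z_{t-1}+U_t,\qquad Z_0=0. \tag{A.2}
$$
For $\rho=1-r$, its increments are the centered Gaussian variables $\eta-rZ_{t-1}+U_t$. Their variances are $r+(1-r)+O(r^2)$. For $l<t$, the covariance of increments $l$ and $t$ is
$$r-r\operatorname{Cov}(Z_{t-1},U_l)+O(r^2)=O(r^2).$$
The covariance matrix is thus $I+O(r^2)$, so $\mathrm{KL}(P_{1-r,r},P_{1,0})\le Cr^4=C/N$ for one unit. By (A.1), the two sample laws overlap in mass at least $c$. The two mean squared errors therefore sum to at least $cr^2/2$. ∎

**Proof of Theorem 4.1.** The logarithm of (2) has gradient $-\Omega x+\kappa_1ye_1+u\lambda$ and Hessian $-\Omega$. Differentiating under the mixing integral shows that $s$ is the posterior mean of this gradient and that $J=\Omega-v\,uu'$.

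Put $\bar U_t=x_t-\rho x_{t-1}-\mathbb E[\lambda|x,y]$. Then
$$\sigma^2s_T=-\bar U_T,\qquad \sigma^2s_{T-1}=-\bar U_{T-1}+\rho\bar U_T,\qquad \bar U_T-\bar U_{T-1}=\Delta_T-\rho\Delta_{T-1}.$$
These relations give
$$
m=x_T+\rho\Delta_T+\sigma^2s_T,\qquad
\kappa_1(m-x_T+\Delta_{T-1})=\kappa_0\Delta_T+s_T-s_{T-1}. \tag{A.3}
$$

Suppose first that $|\tilde\rho|\le1/(2R)$. Then $1-\rho\tilde\rho\ge1/2$ in the identity
$$
\frac{\kappa_1}{\kappa_0}-\frac{\tilde\kappa_1}{\tilde\kappa_0}=\frac{(\rho-\tilde\rho)(1-\rho\tilde\rho)}{(1+\rho^2)(1+\tilde\rho^2)} .
$$
Together with $\sigma^2=(1+\rho^2)/\kappa_0$, this yields $|\tilde\theta-\theta|\le C|\tilde\kappa-\kappa|$. The first identity in (A.3) now gives (4).

Otherwise $|\tilde\kappa_1|\ge1/(2R^2)$, and the second identity in (A.3) gives
$$
\tilde\kappa_1(F-m)=(\kappa_1-\tilde\kappa_1)(m-x_T+\Delta_{T-1})+(\tilde\kappa_0-\kappa_0)\Delta_T+(e_T-e_{T-1})'(\tilde s-s).
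$$
This proves (4) in the second case. ∎

## A.2 Proofs for Section 5

### A.2.1 Sufficient Conditions for Assumption 5.1

**Proof of Proposition 5.2.** Take $\alpha=0$, $C_\zeta=C_N$ and $C_y=C_N'$. Write $B=B_N$ and $l=\ln N$. Choose $M=N^{o(1)}$ so that part (i) holds and $M\ge\max(l,8l/B,C_N,C_N')$.

Fix $\lambda$, suppress it from the notation, and put $\pi_*=\phi_B*\pi$. Since $|z|\phi(z)\le l\phi(z)+l\phi(l)$, the derivative of $\pi_*$ is at most $(l/B)(\pi_*+\phi(l)/B)$ in absolute value. Hence $\ln(\pi_*+\phi(l)/B)$ is $(l/B)$-Lipschitz. For large $N$ we have $\phi(l)/B\le1/N$, and so
$$
|\pi_*(y+\tau/M)-\pi_*(y)|\le\tfrac14|\tau|\,(\pi_*(y)+1/N),\qquad|\tau|\le1.
$$
On $[-C_y,C_y]$ we have $|\pi-\pi_*|\le\varepsilon\pi_*$, where $\varepsilon\to0$. Once $\varepsilon\le1/2$, it follows that
$$
|\pi(y+\tau/M)-\pi(y)|\le\tfrac{1+\varepsilon}4|\tau|(\pi_*(y)+1/N)+2\varepsilon\pi_*(y)\le(|\tau|+4\varepsilon)\pi(y)+1/N .
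$$
This is part (ii) with $\beta=1$ and $\omega=4\varepsilon$. ∎

**A smoothness criterion.** Let $C^\beta$ be the Hölder space of functions with $\lceil\beta\rceil-1$ derivatives, the last of which is Hölder of order $\beta-\lceil\beta\rceil+1$. By Taylor's theorem, part (ii) holds with $\omega=0$ for large $N$ if, uniformly in the relevant $(y,\zeta)$,
$$
\big\|\pi(y+\cdot/M\,|\,\zeta)/\pi(y|\zeta)-1\big\|_{C^\beta[-1,1]}\longrightarrow0 . \tag{A.4}
$$
For $\pi(y|\zeta)=\phi(y)$, the ratio is $\exp(-y\tau/M-\tau^2/(2M^2))$, so (A.4) holds on $|y|\le3\sqrt{\ln N}$. Thus every model $P_{\rho,r}$ belongs to the class, with $\alpha=1-\rho$ and $C_\zeta=C_y=3\sqrt{\ln N}$.

### A.2.2 Main Theorem

**Proof of Theorem 5.3.** The truncation of the predictor and Assumption 5.1(i) give the crude bound $\mathcal R_D\le CNM^4$. This proves (8) if $M>N^{1/4}$, so assume $M\le N^{1/4}$.

**Truncation of the random effects.** The event $E_0=\{\max_j|\zeta_j|\le C_\zeta\}$ has probability at least $1-M/N$. Under $\mathbb P^\circ=\mathbb P(\cdot|E_0)$ the units are iid, with $\zeta$ restricted to $[-C_\zeta,C_\zeta]$ and $\pi(y|\zeta)$ unchanged. Let $p^\circ(x,y)$, $m^\circ$ and $v^\circ$ be the joint density, oracle forecast and posterior variance in this model. Where $p^\circ=0$, take the posterior of $\zeta$ to be a point mass at zero.

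Put $q_i=\mathbb P(|\zeta_i|>C_\zeta|\mathcal Y_i)$. Splitting the posterior according to this event gives
$$
|m_i-m_i^\circ|\le\mathbb E\big[(|\zeta_i|+M)\mathbb I\{|\zeta_i|>C_\zeta\}\,\big|\,\mathcal Y_i\big],\qquad v_i\ge(1-q_i)v_i^\circ .
$$
The Jensen and Cauchy–Schwarz inequalities, together with $v_i^\circ\le M^2$, yield
$$
\mathbb E(m_i-m_i^\circ)^2\le CM^3/N,\qquad \mathbb E\sum_iD_iv_i^\circ\le V_D+M^3/N. \tag{A.5}
$$

**Truncation of the observations.** Choose $C_0$ such that $\max(|\zeta|,|Y_0|,|U_1|,\dots,|U_T|)\le M$ implies $|X|_\infty\le C_0M$. Let
$$\mathcal X=\{(x,y):|x|_\infty\le C_0M,\ |y|\le C_y\}.$$
We have $\mathbb P(\mathcal Y_i\notin\mathcal X)\le2M/N^2$ and $\mathbb E(\widehat Y_{iT+1}-m_i^\circ)^4\le CM^8$. The event $\mathcal Y_i\notin\mathcal X$ therefore contributes at most $CM^5/N$ to $\mathbb E(\widehat Y_{iT+1}-m_i^\circ)^2$. On $\mathcal X$ we have $|m_i^\circ|\le CM\le M^2$, so the error is at most $2M^2$.

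**Risk bound.** Apply Lemma A.1 below, and apply Lemma A.3 conditionally on $\mathcal Y_i$. Outside an event of probability at most $CM/N$, the event $E_0$ occurs and $\mathcal Y_i\in\mathcal X$ implies
$$
(\widehat Y_{iT+1}-m_i^\circ)^2\le C\Big\{\frac{M^{5T+23}}{Nb\,p^\circ(\mathcal Y_i)}+(\omega^2+b^{2\beta})v_i^\circ+\mathbb I_2M^2\min(v_i^\circ,\epsilon_N)^2\Big\} \tag{A.6}
$$
for all $b\in\mathcal B$ with $b\le b_0$, where $b_0>0$ is a constant. The exceptional event contributes at most $CM^5/N$. Moreover,
$$
\mathbb E\big[\mathbb I(E_0)\mathbb I\{\mathcal Y_i\in\mathcal X\}/p^\circ(\mathcal Y_i)\big]\le\operatorname{Vol}(\mathcal X)\le CM^{T+1}.
$$

Multiply (A.6) by $D_i$, sum over $i$, and take expectations. Use $D_i\le1$ in the first term and $\min(v,\epsilon_N)^2\le\min(v\epsilon_N,\epsilon_N^2)$ in the last. With (A.5), we obtain
$$
\mathcal R_D\le C\big\{(\omega^2+b^{2\beta})V_D+L/b+\mathbb I_2M^6\min(N^{-1/4}V_D,N^{1/2})\big\}.
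$$
After enlarging $C$, this holds for every $b\in(0,1]$. Indeed, either $\mathcal B$ meets $[b_0b/2,b_0b]$, or $b_0b<2/N$ and the crude bound applies. The choice $b=\min\{1,(L/V_D)^{1/(2\beta+1)}\}$ gives (8). ∎

### A.2.3 Three Lemmas

The assumptions of Theorem 5.3 and the bound $M\le N^{1/4}$ remain in force.

**Lemma A.1 (Pilot estimator).** *If $T=2$, then $\mathbb P(|\check\theta-\theta|>\epsilon_N)\le2M/N$.*

**Proof.** With $\eta_j=\lambda_j-(1-\rho)Y_{j0}$, we have $AZ_j=\eta_j\iota+(U_{j1},U_{j2})'$. With probability at least $1-M/N$, all $|\eta_j|$ are at most $CM$. Condition on such values and put $H=N^{-1}\sum_j\eta_j^2$. The conditional mean $S$ of $\hat S$ satisfies $ASA'=H\iota\iota'+\sigma^2I$. Since $\det A=1$,
$$
S_{11}=\sigma^2+H,\qquad S_{12}=\rho S_{11}+H,\qquad \det S=S_{11}^2-H^2 .
$$
Gaussian and chi-square tail bounds give $|\hat S-S|\le CM^{3/2}N^{-1/2}$ with conditional probability at least $1-N^{-2}$. As $|S|\le CM^2$, it follows that
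$$|\hat H-H|\le|\hat H^2-H^2|^{1/2}\le CM^{7/4}N^{-1/4}.$$
Also $\hat S_{11}\ge1/(2R)$. Using $\check\rho-\rho=(\hat S_{12}-\rho\hat S_{11}-\hat H)/\hat S_{11}$, we get $|\check\theta-\theta|\le CM^{7/4}N^{-1/4}\le\epsilon_N$. ∎

For the next two lemmas we work under $\mathbb P^\circ$ and omit the superscript. Fix $(x,y)\in\mathcal X$ with $0<p(x,y)<\infty$. The window points toward the origin, so $|y_\tau|\le C_y$. Define
$$
n_b=(N-1)\,b\,p(x,y)M^{-T-1},\qquad B_b=(\omega+b^\beta)\sqrt v .
$$
Let $\nu$ be the law of $\zeta$, and let $\varphi(x|y,\zeta)$ be (2) with $\lambda=\alpha y+\zeta$. Write $\mathbb E_*$ for the posterior expectation at $(x,y)$, and put $\xi=\zeta-\mathbb E_*\zeta$, so that $\mathbb E_*\xi^2=v$. For $k=0,1,2$, set
$$
f_k(\tau)=\frac1{p(x,y)}\int\xi^k\varphi(x|y_\tau,\zeta)\pi(y_\tau|\zeta)\,\nu(d\zeta).
$$
In particular, $f_0(\tau)=p(x,y_\tau)/p(x,y)$. The population counterpart of (6) is $\mathcal L[g_a]$, where
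$$
g_a(\tau)=\frac{\partial_x^ap(x,y_\tau)}{p(x,y_\tau)},\qquad
\mathcal L[g]=\psi(0)'\Gamma^{-1}\int_0^1\psi gf_0\,d\tau,\qquad
\Gamma=\int_0^1\psi\psi'f_0\,d\tau .
$$
Form $\bar s_b$ and $\bar J_b$ from the $\mathcal L[g_a]$ in the same way as $\hat s_b$ and $\hat J_b$ are formed from the $\hat g_a$.

**Lemma A.2 (Bias).** *For all $b\le1$ we have $f_0\le C(1+1/n_b)$. There is a constant $b_0\in(0,1]$ such that, if $b\le b_0$ and $n_b\ge M$, then $1/2\le f_0\le3/2$ and*
$$
|\bar s_b-s|\le C(B_b+M/n_b),\qquad
|(\bar J_b-\Omega)\ell|\le C(B_b/M+M^2/n_b+\mathbb I_2v).
$$

**Proof. Step 1: analytic approximation.** For complex $z$, define
$$
\Phi(z,\zeta)=\frac{\varphi(x|y+\varsigma z/M,\zeta)}{\varphi(x|y,\zeta)}\Big(1+\sum_{1\le j<\beta}c_j(\varsigma z)^j\Big),\qquad
\tilde f_k(z)=\mathbb E_*[\xi^k\Phi(z,\zeta)].
$$
The quantities $x$, $y$ and $\zeta$ are $O(M)$, so the ratio has the form $\exp(a_1z+a_2z^2)$ with $|a_1|+|a_2|\le C$. Hence $|\Phi-1|\le C|z|$ for $|z|\le1$. Assumption 5.1(ii), the bound $\varphi\le C$, and $Np(x,y)\ge n_b$ give
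$$
|f_k(\tau)-\tilde f_k(b\tau)|\le e^{Cb}(\omega+b^\beta)\mathbb E_*|\xi|^k+CM^k/n_b . \tag{A.7}
$$
Since $\omega\le1/4$, both claims about $f_0$ follow if $b_0$ is small enough.

On a disc $|z|\le z_0$ of constant radius, $|\tilde f_0|\ge1/2$. There $\tilde f_1/\tilde f_0$ is holomorphic, is bounded by $C\sqrt v$, and vanishes at zero. Take $b_0\le z_0/2$. By Cauchy's estimates, the Taylor polynomial of degree $d-1$ approximates this function on $|z|\le b$ with error at most $Cb^d\sqrt v\le Cb^\beta\sqrt v$.

Put $h_k=f_k/f_0$. By (A.7) and $\sqrt v\le M$, there is a polynomial $q$ of degree at most $d-1$, with $q(0)=0$, such that on $[0,1]$
$$
|h_1-q|\le C(B_b+M/n_b),\qquad h_1^2\le h_2\le C(v+M^2/n_b).
$$

**Step 2: the local fit.** The eigenvalues of $\Gamma$ lie in $[c,C]$, so $|\mathcal L[g]|\le C\sup|g|$. Also $\mathcal L[g]=g(0)$ for polynomials $g$ of degree at most $d$. In particular, $\mathcal L$ annihilates $q$ and $\tau q$. Therefore
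$$
|\mathcal L[h_1]|+|\mathcal L[\tau h_1]|\le C(B_b+M/n_b),\qquad
|\mathcal L[h_2]|+\mathcal L[h_1]^2\le C(v+M^2/n_b). \tag{A.8}
$$

By (2), $\nabla_x\ln\varphi(x|y_\tau,\zeta)=s+\tau\gamma+u\xi$, where $\gamma=\varsigma b(\kappa_1e_1+\alpha u)/M$ satisfies $|\gamma|\le C/M$. The posterior moments of $\xi$ at $(x,y_\tau)$ are $h_1(\tau)$ and $h_2(\tau)$. Writing $s_\tau=s+\tau\gamma$, we find at that point
$$
\frac{\nabla_xp}{p}=s_\tau+uh_1,\qquad
\frac{\nabla_x^2p}{p}=-\Omega+s_\tau s_\tau'+(s_\tau u'+us_\tau')h_1+uu'h_2 .
$$
Apply $\mathcal L$, noting that $\mathcal L[\tau]=\mathcal L[\tau^2]=0$ because $d\ge2$. This gives
$$
\bar s_b=s+u\mathcal L[h_1],\qquad
\bar J_b=\Omega-(\gamma u'+u\gamma')\mathcal L[\tau h_1]-uu'\big(\mathcal L[h_2]-\mathcal L[h_1]^2\big).
$$
The lemma follows from (A.8) and the fact that $u'\ell=0$ for $T\ge3$. ∎

**Lemma A.3 (Pointwise error).** *There is an event of probability at least $1-N^{-2}$, determined by the units $j\ne i$, on which the following holds. Suppose that $\mathcal Y_i=(x,y)$ and, if $T=2$, that $|\check\theta-\theta|\le\epsilon_N$. Then, for all $b\in\mathcal B$ with $b\le b_0$,*
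$$
|\widehat Y_{iT+1}-m|\le C\big\{M^{2T+11}n_b^{-1/2}+B_b+\mathbb I_2M\min(v,\epsilon_N)\big\}.
$$

**Proof. Step 1: the kernels.** On $[-1,1]$ we have $|p_l|\le\sqrt{l+1/2}$. By Markov's polynomial inequality, differentiation increases the supremum norm of a polynomial of degree $l$ by a factor of at most $l^2$. Thus $|k_j|\le CM^{2+2j}$, and $|K_a|\le CM^{2T+6}$ on the cube $|z|_\infty\le1/M$. By orthonormality, $M^T\int K_aq=\partial^aq(0)$ for every polynomial $q$ of degree at most $\lceil\ln N\rceil$ in each variable. Here and below the integrals are over this cube.

The entire function $w\mapsto\varphi(x+w/M|y_\tau,\zeta)/\varphi(x|y_\tau,\zeta)$ has modulus in $[c,C]$ on the complex polydisc of radius $e$. By Cauchy's estimates, truncating its Taylor series at degree $\lceil\ln N\rceil$ in each variable causes an error of at most $C/N$ on $[-1,1]^T$. Integrating over $\zeta$, we obtain
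$$
\Big|M^T\int K_a(z)p(x+z,y_\tau)\,dz-\partial_x^ap(x,y_\tau)\Big|\le\frac{CM^{2T+6}}N\,p(x,y_\tau). \tag{A.9}
$$
The same modulus bound shows that $\mathbb E\hat n_b$ is within constant factors of $n_b\int_0^1f_0$.

**Step 2: concentration.** Consider a sum over $j\neq i$ of iid terms that are bounded by $K$ and vanish outside $W_b$. By Bernstein's inequality, it lies within $CK(\sqrt{M\,\mathbb E\hat n_b}+M)$ of its mean with probability at least $1-2N^{-3}$. Apply this to $\hat n_b$ and to every entry of the sums in (6), for all $b\in\mathcal B$. There are $O(\ln N)$ such sums, so all the bounds hold with probability at least $1-N^{-2}$. We work on this event.

**Step 3: fixed bandwidths.** We claim that, for a suitable constant $C$ and all $b\in\mathcal B$ with $b\le b_0$,
$$
|\hat m_b-m|\le w_b+B_b^*,\qquad B_b^*=C\{B_b+\mathbb I_2M\min(v,\epsilon_N)\}. \tag{A.10}
$$

If $n_b<M^{4T+16}$, then Lemma A.2 and Steps 1–2 give $1+\hat n_b\le CM^{4T+16}$. Hence $w_b\ge cM^3\ge2M^2$, and (A.10) is immediate.

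Now let $n_b\ge M^{4T+16}$. Then $\mathbb E\hat n_b$ and $\hat n_b$ are both within constant factors of $n_b$. In particular, $n_b\le CN$. Put $\delta_b=M^{2T+7}n_b^{-1/2}$, so that $1/n_b\le\delta_b\le1/M$. By (A.9) and Step 2, the two sums in (6), divided by $n_b$, are within $C\delta_b$ of $\Gamma$ and $\int\psi g_af_0$, respectively. The matrix in (6) is therefore invertible. Since $|g_a|\le CM^{|a|}$, we get
$$|\hat g_a-\mathcal L[g_a]|\le CM^{|a|}\delta_b.$$
Combining this with Lemma A.2 gives
$$
|\hat s_b-s|\le C(M\delta_b+B_b),\qquad
|(\hat J_b-\Omega)\ell|\le C(M^2\delta_b+B_b/M+\mathbb I_2v).
$$

Because $\theta\in\widehat\Theta$, the definition of $\hat\theta_b$ implies $|(\Omega(\hat\theta_b)-\Omega)\ell|\le2|(\hat J_b-\Omega)\ell|$. For $T=2$ we also have $|\hat\theta_b-\theta|\le2\epsilon_N$. By (5) and the Lipschitz continuity of $\kappa$,
$$
|\kappa(\hat\theta_b)-\kappa|\le C\{M^2\delta_b+B_b/M+\mathbb I_2\min(v,\epsilon_N)\}.
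$$
Now apply (4), with $|x|+|y|+|s|+|m|\le CM$. Truncation to $[-M^2,M^2]$ cannot increase the error, so $|\hat m_b-m|\le CM^3\delta_b+B_b^*$. Finally, $CM^3\delta_b=CM^{2T+10}n_b^{-1/2}\le w_b$. This proves (A.10).

**Step 4: the selected bandwidth.** Fix $b\in\mathcal B$ with $b\le b_0$. Since $B_b^*$ is nondecreasing in $b$, (A.10) gives $Q(\hat b)\le Q(b)\le2(w_b+B_b^*)$. If $\hat b\le b$, then
$$|\hat m_{\hat b}-m|\le w_{\hat b}+B_b^*\le Q(\hat b)+B_b^*.$$
If $\hat b>b$, then
$$|\hat m_{\hat b}-m|\le Q(\hat b)+w_b+|\hat m_b-m|.$$
In both cases the error is at most $4(w_b+B_b^*)$.

If $n_b\ge M^{4T+16}$, then $w_b\le CM^{2T+11}n_b^{-1/2}$ and the lemma follows. Otherwise $M^{2T+11}n_b^{-1/2}\ge M^3$, which already exceeds the largest possible error $2M^2$. ∎

### A.2.4 Lower Bounds

Let $P$ and $\tilde P$ be the laws of $\mathcal Y_i$ in two models, with oracle forecasts $m$ and $\tilde m$. For every predictor and every set $\mathcal A$,
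$$
\begin{aligned}
&\mathbb E_P\big[(\widehat Y_{iT+1}-m_i)^2\mathbb I\{\mathcal Y_i\in\mathcal A\}\big]+\mathbb E_{\tilde P}\big[(\widehat Y_{iT+1}-\tilde m_i)^2\mathbb I\{\mathcal Y_i\in\mathcal A\}\big]\\
&\qquad\ge\tfrac14e^{-N\,\mathrm{KL}(P,\tilde P)}\int_{\mathcal A}(m-\tilde m)^2\,d(P\wedge\tilde P).
\end{aligned} \tag{A.11}
$$
To see this, note that both sample laws dominate $(P\wedge\tilde P)\otimes(P^{N-1}\wedge\tilde P^{N-1})$. The two squared errors sum to at least $(m_i-\tilde m_i)^2/2$, and (A.1) bounds the mass of the second factor.

**Proof of Theorem 5.4.** It suffices to obtain each term of (9) separately and then use the selection rule for the largest one.

**Step 1: a hypercube of priors.** We use Assouad's method (Tsybakov, 2009, Chapter 2), with $D_i\equiv1$ and $\theta=(0,1)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/3,2/3]$. For an integer $k\ge1$, a height $0\le\delta\le1/4$ and signs $\varepsilon\in\{-1,1\}^k$, let $g$ be the odd function with
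$$g(y)=\delta\sum_{j=1}^k\varepsilon_j\chi(ky-j+1),\qquad y\ge0.$$
Let $\lambda=\pm a$ with equal probability, where $a^2=\bar V/N$, and let $\pi(y|\pm a)=\phi(y)(1\pm g(y))$. Then $Y_0\sim N(0,1)$ and $V_D\le Na^2=\bar V$. Assumption 5.1(i) holds with $\alpha=0$, $C_\zeta=1$ and $C_y=3\sqrt{\ln N}$.

Put $S=\sum_{t=1}^TY_t$, and let $P_0$ be the law of $\mathcal Y$ for $g=0$. The density of $\mathcal Y$ relative to $P_0$ is $1+g(Y_0)\tanh(aS)$, which is at least $3/4$. The oracle forecast is
$$m=a\tanh\big(aS+\operatorname{artanh}g(Y_0)\big).$$

Under $P_0$, the variables $S$ and $Y_0$ are independent and $\mathbb ES^2\le C$. Bounding KL by the chi-square divergence, two models that differ only in $\varepsilon_j$ have $\mathrm{KL}\le Ca^2\delta^2/k$. Their forecasts differ by at least $ca\delta$ on
$$\mathcal A_j=\{\chi(kY_0-j+1)=1,\ |S|\le1\}.$$
These sets are disjoint and $P_0(\mathcal A_j)\ge c/k$. Apply (A.11), sum over $i$ and $j$, and average over $\varepsilon$. For some $\varepsilon$ we obtain
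$$
\mathcal R_D\ge c\,\delta^2\bar V,\qquad\text{provided that }\delta^2\bar V\le k. \tag{A.12}
$$

**Step 2: the first term.** Take $k=N$ and $\delta=\omega/8$. The ratio in (A.4) is
$$
\frac{\phi(y+\tau/M)}{\phi(y)}\cdot\frac{1\pm g(y+\tau/M)}{1\pm g(y)} . \tag{A.13}
$$
The first factor satisfies (A.4) and is at most 2. The second is within $2\delta/(1-\delta)\le\omega/2$ of one. Thus Assumption 5.1(ii) holds, and (A.12) gives $c\,\omega^2\bar V$.

**Step 3: the second term.** Put $k_*=\underline L^{2\beta/(2\beta+1)}\bar V^{1/(2\beta+1)}$, $k=\lceil k_*\rceil$ and $\delta=(\underline L/k)^\beta/4$. Then $k\ge\underline L$ and $ck_*\le\delta^2\bar V\le k$.

The function $z\mapsto g(z/\underline L)$ consists of disjoint bumps of width $\underline L/k\le1$ and height $(\underline L/k)^\beta/4$, so its $C^\beta$ norm is bounded. Since $\underline L/M\le M^{-1/2}\to0$, the second factor in (A.13) tends to one in $C^\beta[-1,1]$, uniformly in $y$. Hence (A.4) holds, and (A.12) gives $ck_*$.

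**Step 4: the third term.** Let $T=2$ and $r=N^{-1/4}$. Compare $P_{0,0}$ with $P_{-r,r}$, both of which belong to the class by Section A.2.1. Under $P_{-r,r}$, equation (A.2) gives
$$
(Z_1,Z_2)\sim N\big(0,\operatorname{diag}(1,1-r^2)\big),\qquad
\mathbb E[\eta|\mathcal Y]=rZ_1+\frac r{1+r}Z_2 .
$$
The oracle forecast is therefore
$$m=Y_0+rZ_1-\frac{r^2}{1+r}Z_2 .$$
The two models have $\mathrm{KL}\le Cr^4=C/N$. Their forecasts differ by at least $r$ on $\{1\le Z_1\le2,\ -1\le Z_2\le0\}$, and this set has mass at least $c$ under the minimum of the two laws.

Let $D$ select the first $n=\min(N,\lfloor\bar V/r\rfloor)$ units. In both models $v_i\le r$, so $V_D\le\bar V$. By (A.11), one of the two regrets is at least $cnr^2\ge c\min(N^{-1/4}\bar V,N^{1/2})$. ∎

**Proof of Corollary 5.5.** Theorem 5.3 gives
$$
\frac{\mathcal R_D}{V_D+a_N}\le C\Big\{\omega_N^2+\frac L{a_N}+\Big(\frac L{a_N}\Big)^{\frac{2\beta}{2\beta+1}}+\mathbb I_2M_N^6N^{-1/4}\Big\}.
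$$
This proves sufficiency and the last assertion.

For necessity, first let $T=1$. The models $P_{1,0}$ and $P_{1,1/2}$ generate the same law of the data, while their oracle forecasts differ by $(Y_1-Y_0)/2$. With $D_i\equiv1$, (A.11) shows that one of the regrets is at least $cN$, whereas $V_D\le N$. Ratio optimality thus fails for $\epsilon_0=1$.

Now let $T\ge2$. Theorem 5.4 with $\bar V=N$ and $\epsilon_0=1$ bounds the worst-case ratio below by $c\,\omega_N^2$, so $\omega_N\to0$ is necessary. Finally, if $M_N$ is not $N^{o(1)}$, there is $\epsilon_0\in(0,1]$ with $M_N\ge N^{2\epsilon_0}$ along a subsequence. Theorem 5.4 with $\bar V=N^{\epsilon_0}$ bounds the worst-case ratio away from zero along that subsequence. ∎
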